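\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\dv}{\operatorname{div}}

\title{Second-order convergence of finite element eigenvalue optimization\\
on planar domains with a bounded number of holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates in eigenvalue optimization usually assume that the domain is regular, although the domain is the unknown. We remove this assumption for the minimization of the $k$th Dirichlet eigenvalue among planar open sets of unit area with at most $p$ holes. For every fixed $k$ and $p$, the infimum of the linear finite element eigenvalue over shape-regular, quasi-uniform triangulations of size $h$ in this class exceeds the exact minimum by a quantity of exact order $h^2$. No smoothness, convexity, simplicity of the eigenvalue or second-order condition is assumed. The proof rests on a regularity theorem for all minimizers in the class: the boundary of each component consists of $C^{1,1/2}$ arcs of finite total curvature, and its only possible singularities are finitely many inward cusps and tangential self-contacts. The key step is to use curve shortening flow as a shape variation, which gives an explicit $H^2$ bound for the eigenfunctions in the optimality condition. The results also hold for nonnegative linear combinations of eigenvalues.
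\end{abstract}

\section{Introduction}

The minimization of a Dirichlet eigenvalue under an area constraint is a model problem of shape optimization. Beyond the first two eigenvalues, most of what is known about the form of the minimizers comes from computation \cite{AF,Oudet}. A common method moves the vertices of a finite element mesh along a shape gradient, which changes the domain but keeps its topology. The basic question is how far the best discrete value is from the true optimum.

The accuracy of shape gradients on a fixed domain has been studied by Hiptmair, Paganini and Sargheini \cite{HPS} for source problems and by Zhu and Hu \cite{ZH} for eigenvalues; see also \cite{GZ}. Second-order estimates of this kind require $H^2$ regularity. Zhu and Hu observe that this regularity is lost once an evolving polygon becomes nonconvex, so that only reduced orders can be expected from their analysis. The computed optimal shapes for higher eigenvalues are often nonconvex, and the optimal eigenvalues are typically multiple. Error estimates for the optimization problem itself have been obtained for parametrized smooth shapes under second-order conditions \cite{EHS,KV}. Without such hypotheses, Chenais and Zuazua \cite{CZ} proved convergence, with no rate, for an optimal design problem in \v Sver\'ak's class \cite{Sverak} of planar sets with a bounded number of holes.

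The regularity theory of optimal shapes does not supply the missing $H^2$ estimate. Without a topological constraint, minimizers of $\lambda_k$ exist among quasi-open sets \cite{Bucur,MP} and have a Lipschitz eigenfunction \cite{BMPV}. Kriventsov and Lin \cite{KL} showed that their reduced boundary is analytic, and left open the structure of the points of density one. For related planar Bernoulli problems, the free boundary near such points is studied in \cite{SV,DSV,FSV}; see the survey \cite{TV}. These results do not address a constraint on the number of holes, under which the boundary may press against itself.

In this paper, we prove that second-order convergence holds in \v Sver\'ak's class with no regularity hypothesis. Let $\Lambda$ be the minimum of $\lambda_k$ among planar open sets of unit area with at most $p$ holes. Let $\Lambda_h$ be the infimum of the linear finite element eigenvalue over shape-regular, quasi-uniform meshes of size $h$ with the same constraints. We show that
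\[
ch^2\le \Lambda_h-\Lambda\le Ch^2
\]
for small $h$, where $C$ may depend on $k$ and $p$ (Theorem \ref{thm:rate}). Consequently, on a nearly optimal mesh the eigenvalue error is $O(h^2)$, however many reentrant corners the polygon has. We obtain this from a description of the whole boundary of every minimizer (Theorem \ref{thm:reg}). To our knowledge, both theorems are new already for $p=0$.

The starting point is the following observation. If the boundary moves by its curvature, then Reilly's identity turns Hadamard's formula for a simple eigenvalue into
\[
\frac{d\lambda}{dt}=\lambda^2-\int_\Omega|\nabla^2u|^2 ,
\]
while the rate of change of the area depends only on the Euler characteristic. Hence a domain on which $\|\nabla^2u\|$ is large cannot be optimal. We combine this with several earlier ideas: inward cuts as in Bucur \cite{Bucur}, an optimality condition involving several eigenfunctions as in \cite{KL}, and complex-analytic methods in the spirit of \cite{DSV}. The exponent $1/2$ is the one found by Chang-Lara and Savin \cite{CS} for a free boundary touching a wall.

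The rest of the paper is organized as follows. Section 2 formulates the continuous and discrete problems and collects the shape calculus. Section 3 proves the regularity of optimal shapes. Section 4 proves the error estimates, and Section 5 gives conclusions. Existence of minimizers is proved in the Appendix.

\section{Problem formulation}

We identify $\R^2$ with $\mathbb C$. A \emph{hole} of an open set is a bounded component of its complement. Let $\mathcal A_p$ be the class of nonempty open sets of finite area with at most $p$ holes. For $\Omega\in\mathcal A_p$, let $(\lambda_j,u_j)$ be the Dirichlet eigenpairs of $-\Delta$, with the $u_j$ orthonormal and extended by zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. Fix $p\ge0$, $k\ge1$ and weights $a_1,\dots,a_k\ge0$ with $a_k>0$, and set
\[
F(\Omega)=\sum_{j=1}^ka_j\lambda_j(\Omega),\qquad
\Lambda=\inf\{F(\Omega):\Omega\in\mathcal A_p,\ |\Omega|=1\}.
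\]
The main example is $F=\lambda_k$. By scaling, the minimizers are dilates of the minimizers of
\[
J(\Omega)=F(\Omega)+|\Omega|\quad\text{in }\mathcal A_p .
\]

The number of holes of an open set is the sum of the numbers of holes of its components. We also admit, as competitors for $J$, formal disjoint unions of finitely many connected open sets with at most $p$ holes in total, each lying in its own copy of the plane. This does not lower $\inf J$: one can exhaust each set by smooth bounded domains with no additional holes and translate these apart.

\subsection{Finite element approximation}

Fix $0<\beta\le1/3$. Let $\mathfrak T_h$ be the set of finite conforming triangulations $\T$ such that all edge lengths lie in $[\beta h,h]$, all angles are at least $\beta$, and the interior $\Omega_\T$ of the union of the triangles belongs to $\mathcal A_p$ and has area one. Let $V_h\subset H^1_0(\Omega_\T)$ be the space of linear Lagrange elements, and let $\lambda_{j,h}$ be its Ritz--Galerkin eigenvalues, with $\lambda_{j,h}=\infty$ for $j>\dim V_h$. The discrete problem is
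\[
\Lambda_h=\inf_{\T\in\mathfrak T_h}F_h(\T),\qquad F_h(\T)=\sum_{a_j>0}a_j\lambda_{j,h}.
\]
The standard bubble function argument gives a lower bound that is uniform in the domain.

\begin{lemma}\label{lem:lower}
There is $c=c(\beta)>0$ such that $\lambda_{j,h}-\lambda_j(\Omega_\T)\ge ch^2\lambda_j(\Omega_\T)^2$ for all $\T\in\mathfrak T_h$ and all $j$.
\end{lemma}

\begin{proof}
Let $A$ and $A_h$ be the exact and discrete solution operators of the Poisson problem. For $v\in V_h$, let $b$ equal $v$ times the product of the barycentric coordinates on each triangle. Then $(\nabla A_hv,\nabla b)=0$, so
\[
c\|v\|^2\le(v,b)=(\nabla(A-A_h)v,\nabla b)\le Ch^{-1}\|\nabla(A-A_h)v\|\,\|v\|.
\]
Hence $(v,Av)-(v,A_hv)=\|\nabla(A-A_h)v\|^2\ge ch^2\|v\|^2$. The max-min principle for $A$, applied to the span of the first $j$ discrete eigenfunctions, gives $1/\lambda_j\ge1/\lambda_{j,h}+ch^2$.
\end{proof}

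For upper bounds we perturb the spaces $X_j=\operatorname{span}(u_1,\dots,u_j)$. For $u\in X_k$ and $v\in H^1(\R^2)$, put
\[
Q_j(v)=\|\nabla v\|^2-\lambda_j(\Omega)\|v\|^2,\qquad
\B(u,v)=\int_\Omega(\nabla u\cdot\nabla v+v\Delta u).
\]
Note that $\B(u,v)=0$ if $v\in H^1_0(\Omega)$.

\begin{lemma}\label{lem:test}
For $u\in X_j$ and $v\in H^1(\R^2)$, we have $Q_j(v)\le\|\nabla(v-u)\|^2+2\B(u,v)$.
\end{lemma}

\begin{proof}
Let $e=v-u$ and $w=(\Delta u+\lambda_ju)1_\Omega$. Expansion in eigenfunctions gives $Q_j(u)\le-\|w\|^2/\lambda_j$. Now
\[
Q_j(v)=\|\nabla e\|^2+2\B(u,v)+\big[Q_j(u)-2(w,e)-\lambda_j\|e\|^2\big],
\]
and the bracket is nonpositive.
\end{proof}

\subsection{Shape sensitivity analysis}

Let $\V$ be a Lipschitz vector field. If $u\in H^1(\R^2)$ is transported by $\mathrm{id}+t\V$, the derivative of $\|\nabla u\|^2-\lambda\|u\|^2$ at $t=0$ is the volume form of the shape gradient,
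\begin{equation}\label{eq:vol}
\lambda'(u;\V)=\int\big[(|\nabla u|^2-\lambda u^2)\dv\V-2\nabla u\cdot\mathrm D\V\,\nabla u\big].
\end{equation}
This requires no regularity of the boundary.

We also vary domains by curve shortening flow. Under this flow, disjoint smooth Jordan curves remain smooth, embedded and disjoint. The area enclosed by each decreases at the rate $2\pi$, and the curve exists until this area is zero \cite{GH,Grayson}.

\begin{lemma}\label{lem:heat}
Let the boundaries of smooth bounded domains $G_s$ move by curve shortening flow. Let $v$ be a smooth solution of $\partial_sv=\Delta v$ in $G_s$ with $v=0$ on $\partial G_s$. Then, with norms taken over $G_s$,
\[
\frac d{ds}\|v\|^2=-2\|\nabla v\|^2,\qquad
\frac d{ds}\|\nabla v\|^2=-\|\Delta v\|^2-\|\nabla^2v\|^2 .
\]
\end{lemma}

\begin{proof}
The first identity is immediate. Let $\nu$ be the outer normal and $\kappa$ the curvature, positive for a disc, so that the normal velocity is $-\kappa$. Differentiating the boundary condition gives $\Delta v=\kappa\,\partial_\nu v$ on $\partial G_s$. Therefore
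\[
\frac d{ds}\|\nabla v\|^2=2\int_{G_s}\nabla v\cdot\nabla\Delta v-\int_{\partial G_s}\kappa(\partial_\nu v)^2
=-2\|\Delta v\|^2+\int_{\partial G_s}\kappa(\partial_\nu v)^2 .
\]
By the Reilly--Grisvard identity \cite[Section 3.1]{Grisvard}, the last integral equals $\|\Delta v\|^2-\|\nabla^2v\|^2$.
\end{proof}

\section{\emph{A priori} regularity of optimal shapes}

Filling a hole that consists of one point changes neither the area nor the spectrum, and we always do so. By Koebe's theorem, each component $G$ of a set in $\mathcal A_p$ is then the image of a conformal map $\varphi:D\to G$, where $D$ is a bounded domain whose boundary consists of finitely many disjoint circles. We write $\tilde u=u\circ\varphi$ and $\delta=\operatorname{dist}(\cdot,\partial D)$. The outer normal of $D$ is $n$, and $\nu=\varphi'n/|\varphi'|$ where this is defined.

\begin{theorem}\label{thm:reg}
The functional $J$ has a minimizer in $\mathcal A_p$. Every minimizer $\Omega$ has at most $k$ components, and they are bounded. Translate them so that their closures are disjoint. Then the following hold for each component $G=\varphi(D)$.
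\begin{enumerate}
\item[(a)] $\varphi\in C^{1,1/2}(\overline D)$. The derivative $\varphi'$ has finitely many zeros $\zeta_0$, all on $\partial D$, and at each of them $\varphi'(\zeta)/(\zeta-\zeta_0)$ has a nonzero limit. We call the points $\varphi(\zeta_0)$ cusps; their interior angle is $2\pi$.
\item[(b)] A point of $\partial G$ has at most two preimages. At a double point, $\varphi'\ne0$ at both preimages and the two normals are opposite.
\item[(c)] Away from the cusps, the angle of $\nu$ has finite total variation on $\partial D$.
\end{enumerate}
Moreover, there is a Lipschitz vector $U=(U_i)$ of eigenfunctions, with eigenvalues among those $\lambda_j$ for which $a_j>0$, such that $\|U\|^2=\sum a_j$ and
\begin{equation}\label{eq:H2}
\int_\Omega|\nabla^2U|^2\le\sum_{j=1}^ka_j\lambda_j^2+2\pi(p-1).
\end{equation}
It satisfies $|\nabla U|=1$ at all boundary points other than cusps and double points. At a double point, the two one-sided values of $|\nabla U|$ are equal and at least one.
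\end{theorem}

For $F=\lambda_1$ and $p=0$, the disc gives equality in \eqref{eq:H2}.

The Appendix provides a minimizer among formal disjoint unions. In the rest of this section, $\Omega$ is any such minimizer. It has at most $k$ components, because a component that carries none of the first $k$ eigenfunctions could be removed. Constants may depend on $\Omega$.

\subsection{Conformal parametrization}

\begin{lemma}\label{lem:lip}
The derivative $\varphi'$ is bounded. For $u\in X_k$, we have $\tilde u\in C^{2,\alpha}(\overline D)$ for all $\alpha<1$.
\end{lemma}

\begin{proof}
An eigenfunction satisfies $\tilde u\in H^1_0(D)$ and $-\Delta\tilde u=\lambda|\varphi'|^2\tilde u$. Since $|G|<\infty$, the mean value inequality gives
\begin{equation}\label{eq:mean}
\pi\delta(\zeta)^2|\varphi'(\zeta)|^2\le\big|\varphi\big(B(\zeta,\delta(\zeta))\big)\big|\to0\quad\text{as }\delta(\zeta)\to0.
\end{equation}
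In a thin collar of $\partial D$, the operator $-\Delta-\lambda|\varphi'|^2$ is thus coercive by Hardy's inequality, and $\delta^{2/3}$ is a supersolution. Comparison gives $|\tilde u|\le C\delta^{2/3}$.

Take $\zeta$ with $\delta=\delta(\zeta)$ small and a nearest point $\zeta^*\in\partial D$. Remove $\varphi(D\cap\overline B(\zeta^*,2\delta))$ from $\Omega$. This creates no hole, so the resulting set $\Omega'$ is admissible. Let $\chi$ be a cutoff that vanishes near $\overline B(\zeta^*,2\delta)$, equals one outside $B(\zeta^*,3\delta)$, and has $\int|\nabla\chi|^2\le C$. Transport it to $G$, and set $\chi=1$ on the other components. Let $S$ be the supremum of $\max_{i\le k}|\tilde u_i|$ on $D\cap B(\zeta^*,3\delta)$. Then
\[
\|\nabla((1-\chi)u_i)\|^2=\int|\nabla\chi|^2u_i^2+\lambda_i\int(1-\chi)^2u_i^2\le CS^2 .
\]
Lemma \ref{lem:test} with $v=\chi u$ gives $\lambda_j(\Omega')\le\lambda_j+CS^2$ for $j\le k$. By minimality $|\Omega\setminus\Omega'|\le CS^2$, and \eqref{eq:mean} yields $|\varphi'(\zeta)|\le CS/\delta$.

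Since $S\le C\delta^{2/3}$, the functions $\Delta\tilde u_i$ are bounded, so $\tilde u_i\in C^1(\overline D)$. Then $S\le C\delta$, and $\varphi'$ is bounded. Finally, $|\varphi''|\le C/\delta$ shows that $|\varphi'|^2\tilde u_i$ is Lipschitz, and Schauder theory applies.
\end{proof}

Thus $\varphi$ is Lipschitz on $\overline D$, and $\partial G=\varphi(\partial D)$. The derivative $\varphi'$ has nonzero nontangential limits almost everywhere. The components are bounded, and from now on we place them in one plane with disjoint closures.

\subsection{Optimality conditions}

We need one vector of eigenfunctions that serves three kinds of variation at once.

\begin{proposition}\label{prop:opt}
There is a vector $U$ of eigenfunctions as in Theorem \ref{thm:reg}, with $\|U\|^2=\sum a_j$, that satisfies \eqref{eq:H2},
\begin{equation}\label{eq:in}
|\partial_n\tilde U|\ge|\varphi'|\quad\text{a.e. on }\partial D
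\end{equation}
for each component, and
\begin{equation}\label{eq:stat}
\int_\Omega\mathbb S:\mathrm D\V=0\quad\text{for all }\V\in C_c^\infty(\R^2;\R^2),
\end{equation}
where $\mathbb S=(|\nabla U|^2+U\cdot\Delta U+1)I-2\sum_i\nabla U_i\otimes\nabla U_i$.
\end{proposition}

\begin{proof}
Fix an open set $\omega\Subset\Omega$. Choose a field $\V$, a number $b\ge0$, and on each $\overline D$ a smooth field $Y$ with $Y\cdot n\le0$. Integrals over $\partial D$ are summed over the components. For small $t>0$, we modify $\Omega$ and the functions $u\in X_j$ in three steps, each linear in $u$.

\emph{Step 1.} Let $Y_t$ be the flow of $Y$. Replace $D$ by $Y_t(D)\subset D$ and $\tilde u$ by $\tilde u\circ Y_t^{-1}$. The area changes by $t\int_{\partial D}|\varphi'|^2Y\cdot n+o(t)$. By Lemma \ref{lem:lip}, $Q_j$ is differentiable at $t=0$. If $u$ is an eigenfunction for $\lambda_j$, the derivative is
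\[
\int_D\big[|\nabla\tilde u|^2\dv Y-2\nabla\tilde u\cdot\mathrm DY\,\nabla\tilde u+2\lambda_j|\varphi'|^2\tilde u\,Y\cdot\nabla\tilde u\big]
=-\int_{\partial D}(\partial_n\tilde u)^2\,Y\cdot n .
\]

\emph{Step 2.} Transport the result by $\mathrm{id}+t\V$. The functions from Step 1 tend to $u$ in $H^1$. Hence $Q_j$ changes by $t\lambda_j'(u;\V)+o(t)$, and the area by $t\int_\Omega\dv\V+o(t)$.

\emph{Step 3.} Pass to a smooth subdomain with the same topology, and to smooth compactly supported functions, with errors $O(t^2)$ in area and in $H^1$. We can arrange that each compact subset of $\Omega$ lies in this subdomain for small $t$. Fill all holes of area at most $2\pi bt$, and run curve shortening flow for the time $bt$. No curve disappears. Each hole, filled or not, adds at most $2\pi bt$ to the area, and each outer boundary removes $2\pi bt$. The area therefore grows by at most $2\pi(p-1)bt$.

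Evolve the functions by the heat equation of Lemma \ref{lem:heat}. By comparison with shrinking circles, each compact subset of $\Omega$ stays inside the moving domain when $t$ is small. Testing the equation with functions in $C_c^\infty(\Omega)$ shows that $v(s)\to u$ in distributions on $\Omega$ as $t\to0$, uniformly for $s\le bt$. By Lemma \ref{lem:heat} and lower semicontinuity, $Q_j$ changes in this step by at most
\[
bt\Big(2\lambda_j\|\nabla u\|^2-\int_\omega(|\nabla^2u|^2+|\Delta u|^2)\Big)+o(t).
\]
The remainder is uniform on the unit sphere of $X_j$, since the argument applies along any convergent sequence of unit vectors.

We have obtained admissible sets $\Omega_t$ and linear maps $L_t:X_j\to H^1_0(\Omega_t)$ such that, uniformly on the unit sphere,
\[
\|L_tu\|\to1,\qquad Q_j(L_tu)\le Q_j(u)+t\dot Q_j(u)+o(t).
\]
Here $\dot Q_j$ is a quadratic form, the sum of the three contributions. On $X_j$, the form $Q_j$ is nonpositive, with null space $E_j=X_j\cap\ker(\Delta+\lambda_j)$. The min-max principle gives
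\[
\limsup_{t\to0}\frac{\lambda_j(\Omega_t)-\lambda_j}t\le\max_{u\in E_j,\ \|u\|=1}\dot Q_j(u).
\]
The maximum equals $\max\operatorname{tr}(P_j\dot Q_j)$ over the positive semidefinite operators $P_j$ on $E_j$ of trace one. Minimality of $\Omega$ implies
\[
\max_{(P_j)}\Big[\sum_ja_j\operatorname{tr}(P_j\dot Q_j)+\int_\Omega\dv\V+\int_{\partial D}|\varphi'|^2Y\cdot n+2\pi(p-1)b\Big]\ge0 .
\]
The bracket is linear in $(\V,Y,b)$, which ranges over a convex cone. It is affine in $(P_j)$, which ranges over a compact convex set. By the minimax theorem, one choice of $(P_j)$ makes it nonnegative for all $(\V,Y,b)$. Letting $\omega\uparrow\Omega$ and passing to a limit point, we obtain one choice for all $\omega$.

Write $P_j=\sum_i\pi_{ji}\,w_{ji}\otimes w_{ji}$ with orthonormal $w_{ji}\in E_j$. Let $U$ have the components $\sqrt{a_j\pi_{ji}}\,w_{ji}$ for $a_j>0$. Varying $\V$, $Y$ and $b$ separately gives \eqref{eq:stat}, \eqref{eq:in} and \eqref{eq:H2}; for the last we use $\|\Delta U\|^2=\sum a_j\lambda_j^2$.
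\end{proof}

\subsection{Boundary regularity}

Fix a component $G$. By \eqref{eq:in}, $U\not\equiv0$ on $G$. We have $-\Delta U=LU$ with a constant diagonal matrix $L$. With $\partial$ and $\bar\partial$ the complex derivatives and the dot product taken bilinear, define
\[
f=2\partial U,\qquad q=f\cdot f .
\]
Thus $q$ is the Hopf differential of $U$. By \eqref{eq:H2} and conformal invariance of the Dirichlet integral, $\tilde f\in H^1(D)$. Since $\tilde U=0$ on $\partial D$, the traces satisfy
\begin{equation}\label{eq:trace}
\tilde q=|\tilde q|\,\bar\nu^2,\qquad|\tilde q|=|\nabla U|^2\circ\varphi\ge1\quad\text{a.e. on }\partial D .
\end{equation}
Near a point of $\partial D$ we use a M\"obius coordinate $\zeta=\xi+i\eta$ in which the point is $0$ and $D$ is locally the upper half-plane. Half-discs centred at $0$ are shrunk as needed.

\begin{lemma}\label{lem:factor}
In such a half-disc there is an integer $m\ge0$ such that
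\[
\varphi'=\zeta^m/\psi,\qquad\tilde f=R\psi,\qquad\tilde q=(R\cdot R)\psi^2 .
\]
Here $R$ is $C^1$ up to the real axis, $|R\cdot R|\ge c$, and $\psi\in H^1$ is holomorphic with $|\psi|\ge c$. There is a neighbourhood $N$ of $\partial G$ such that $q\neq0$ in $G\cap N$ and $\nabla q/q\in L^2(G\cap N)$. The function $g=(\bar\partial q/q)1_G$ is Lipschitz in $N$.
\end{lemma}

\begin{proof}
Extend $\tilde U$ as an odd function of $\eta$. Its components are $C^2$ and satisfy $|\Delta\tilde U_i|\le C|\tilde U_i|$. By the Hartman--Wintner theorem \cite{HW}, each nonzero component has $\partial\tilde U_i=\gamma_i\zeta^{m_i}+o(|\zeta|^{m_i})$ with $\gamma_i\ne0$. Let $m=\min m_i$ and $R=2\partial\tilde U/\zeta^m$. Then $R$ is continuous and $R(0)\neq0$.

The function $\tilde U/\zeta^m$ is Lipschitz and $O(|\eta|)$. Since $|\varphi''|\le C/\eta$, it follows that $\bar\partial R=-|\varphi'|^2L\tilde U/(2\zeta^m)$ is Lipschitz, where $|\varphi'|$ is reflected evenly. Hence $R\in C^1$. On the real axis $R$ is purely imaginary, so $|R\cdot R|\ge c$ near $0$.

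Put $\psi=\zeta^m/\varphi'$. Then $\psi=\tilde f\cdot\bar R/|R|^2\in H^1$, and $|\psi|\ge c$ a.e. on the real axis by \eqref{eq:trace}. The mean value property and the trace and Poincar\'e inequalities give
\[
\frac1{2\eta}\int_{\xi-\eta}^{\xi+\eta}|\psi(s)-\psi(\xi+i\eta)|\,ds
\le C\|\nabla\psi\|_{L^2((\xi-\eta,\xi+\eta)\times(0,2\eta))}.
\]
The right side tends to zero uniformly as $\eta\to0$. So $|\psi|\ge c$ in a smaller half-disc, with a new $c$. Covering $\partial D$ by finitely many half-discs gives the statements on $q$.

Finally, $\bar\partial q=f\cdot\Delta U$, so
\[
\tilde g=-\varphi'\,\frac{L\tilde U}{\zeta^m}\cdot\frac R{R\cdot R}.
\]
Koebe's estimate $|\varphi''|\le C|\varphi'|/\eta$ gives $|\nabla\tilde g|\le C|\varphi'|$. Thus $|\nabla g|\le C$ in $G\cap N$. Also $g\to0$ at $\partial G$, so its extension by zero is Lipschitz.
\end{proof}

In $G\cap N$ write $\log q=\rho+i\vartheta$, where $\vartheta$ is defined modulo $2\pi$. Regarding $g$ as a vector, we have
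\begin{equation}\label{eq:CR}
\nabla\rho-2g=(\partial_2\vartheta,-\partial_1\vartheta),\qquad\Delta\rho=2\dv g\in L^\infty .
\end{equation}
The next lemma uses \eqref{eq:stat} to join the two sides of a self-contact. Set $\sigma=\rho^+1_G$.

\begin{lemma}\label{lem:holder}
After shrinking $N$, we have $\sigma\in C^{1/2}(N)$, and $\Delta\sigma=2\dv g$ in the open set $\{\sigma>0\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the boundary condition.} In $G$ we have $\dv\mathbb S=0$, and $\mathbb S\circ\varphi\in W^{1,1}(D)$. Integrate \eqref{eq:stat} by parts over $\varphi(\{\delta>\varepsilon\})$ and let $\varepsilon\to0$. Since $\varphi'$ converges boundedly a.e., we get
\[
\int_{\partial D}(|\tilde q|-1)\,\V(\varphi)\cdot\nu\,|\varphi'|\,ds=0 .
\]
By the area formula, $\sum_{\varphi(\zeta)=x}(|\tilde q(\zeta)|-1)\nu(\zeta)=0$ for $\mathcal H^1$-a.e. $x\in\partial G$.

For almost every $x$, $\varphi'$ has a nonzero nontangential limit at every preimage $\zeta$. The image of a neighbourhood of $\zeta$ in $D$ then contains small sectors at $x$ about $-\nu(\zeta)$, of any opening less than $\pi$. As $\varphi$ is injective in $D$, there are at most two preimages, and two preimages have opposite normals. By \eqref{eq:trace}, for a.e. $x$ one of the following holds:
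\begin{equation}\label{eq:alt}
\begin{gathered}
\text{there is one preimage, and $|\tilde q|=1$ there;}\\
\text{there are two preimages, with opposite $\nu$ and equal $\tilde q$.}
\end{gathered}
\end{equation}

\emph{Step 2: a weak equation.} Let $\Gamma$ be a Lipschitz function on $\mathbb C$ that vanishes on the unit disc. When $\Gamma(q)1_G$ is differentiated in distributions, the boundary terms cancel by \eqref{eq:alt}. Together with $\nabla q/q\in L^2$, this shows that $\sigma$ and
\[
W_\varepsilon=\min(\sigma/\varepsilon,1)\,\frac q{|q|}\,1_G
\]
belong to $H^1(N)$.

The form $\operatorname{Im}(\overline{W_\varepsilon}\,dW_\varepsilon)$ equals $d\vartheta$ a.e. on $\{\sigma>\varepsilon\}$. Its exterior derivative is twice the Jacobian of $W_\varepsilon$, which vanishes a.e. on that set because $|W_\varepsilon|=1$ there. Let $\chi$ be Lipschitz with compact support in $N$, and let $\Phi$ be bounded, Lipschitz and zero on $[0,\varepsilon]$. Integration by parts gives $\int d(\chi\Phi(\sigma))\wedge d\vartheta=0$. By \eqref{eq:CR}, this says
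\begin{equation}\label{eq:weak}
\int\nabla(\chi\Phi(\sigma))\cdot(\nabla\sigma-2g)=0 .
\end{equation}
By approximation, \eqref{eq:weak} also holds for $\Phi(\sigma)=\sigma$.

\emph{Step 3: decay of the energy.} Let $\mathcal E(r)=\int_{B_r}|\nabla\sigma|^2$, for small discs $B_r$ with a common centre near $\partial G$. For a.e. $r$, \eqref{eq:weak} gives
\begin{equation}\label{eq:circle}
\mathcal E(r)=2\int_{B_r}g\cdot\nabla\sigma+\int_{\partial B_r}\sigma\,(\partial_r\sigma-2g_r),
\end{equation}
where $g_r$ is the radial component. For a.e. $r$, the restrictions of $\sigma$ and of all $W_{1/i}$, $i\in\mathbb N$, to the circle are in $H^1$. If $\sigma>0$ on the whole circle, then
\[
\int_{\partial B_r}(\partial_r\sigma-2g_r)=\int_{\partial B_r}d\vartheta\in2\pi\mathbb Z ,
\]
because $W_{1/i}$ maps it into the unit circle for large $i$.

If this number is nonzero, the Cauchy--Schwarz inequality gives $r\mathcal E'(r)\ge1\ge\mathcal E(r)$ for $r\le r_0$, with $r_0$ independent of the centre. If it is zero, or if $\sigma$ vanishes somewhere on the circle, we may replace the factor $\sigma$ in the last integral of \eqref{eq:circle} by $\sigma-\min_{\partial B_r}\sigma$. Wirtinger's inequality bounds the $L^2(\partial B_r)$ norm of this function by $2r\|\partial_s\sigma\|_{L^2(\partial B_r)}$, where $s$ is arclength. Hence
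\[
\mathcal E\le r\mathcal E'+Cr^{3/2}(\mathcal E')^{1/2}+Cr\mathcal E^{1/2}.
\]
In all cases, Young's inequality gives $\mathcal E\le(1+4\sqrt r)\,r\mathcal E'+C_1r^{3/2}$ for small $r$. Then $\mathcal E_1=\mathcal E+2C_1r^{3/2}$ satisfies $\mathcal E_1\le(1+4\sqrt r)\,r\mathcal E_1'$. Integration yields $\mathcal E(r)\le Cr$, and Morrey's lemma gives $\sigma\in C^{1/2}$. The equation in $\{\sigma>0\}$ now follows from \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}, except (c)]
By \eqref{eq:trace}, the trace of $\tilde\rho$ on $\partial D$ is $\sigma\circ\varphi\in C^{1/2}$. So the harmonic function $\log|\psi|\in H^1$ has a $C^{1/2}$ trace. It and its conjugate are therefore $C^{1/2}$ up to the real axis. Thus $\varphi'=\zeta^m/\psi\in C^{1/2}$, the function $f$ is bounded, and
\[
\varphi(\zeta)-\varphi(0)=\frac{\zeta^{m+1}}{(m+1)\psi(0)}(1+o(1)).
\]
Injectivity in the half-disc forces $m\le1$. This proves (a), and shows that $U$ is Lipschitz.

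The image of the half-disc contains sectors of any opening less than $(m+1)\pi$. The sector argument of Step 1 now applies at every boundary point and gives (b). The preimages of the boundary points that are neither cusps nor double points form an open subset of $\partial D$. There $|\tilde q|=1$ by \eqref{eq:alt} and continuity. At a double point $x$, both one-sided values of $|q|$ equal $e^{\sigma(x)}\ge1$.
\end{proof}

In suitable coordinates at a cusp, the complement of $G$ is locally
\begin{equation}\label{eq:cusp}
\{x_1\ge0,\ \gamma_-(x_1)\le x_2\le\gamma_+(x_1)\},\qquad\gamma_\pm\in C^{1,1/4},\quad\gamma_\pm(0)=\gamma_\pm'(0)=0 .
\end{equation}
This follows from $\varphi'=\zeta/\psi$, since arclength from the cusp is comparable to $\xi^2$.

\begin{proof}[Proof of Theorem \ref{thm:reg}(c)]
The functions $\sigma$ and $\rho^-1_G$ are continuous and nonnegative in $N$, and have bounded Laplacian where they are positive. Their distributional Laplacians are therefore bounded below. Consequently $\tau=\sigma-\rho^-1_G=\rho1_G$ (with the value $\sigma$ on $\partial G$) has a Laplacian $\mu$ that is a locally finite signed measure in $N$. By \eqref{eq:CR} and Lemma \ref{lem:holder}, $\mu$ has bounded density outside the compact set $Z=\partial G\cap\{\sigma=0\}$. So, near $\partial G$, $\tau$ is the logarithmic potential of $\mu|_Z$ plus a $C^1$ function.

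Apart from cusps, every $x\in\partial G\setminus Z$ is a double point. Locally, $\partial G$ is the union of two $C^{1,1/4}$ arcs, and both pass through $x$ with the same tangent. By compactness, $|(x-y)\cdot\nu(x)|\le C|x-y|^{5/4}$ for all such $x$ and all $y\in\partial G$. Hence
\[
|\partial_\nu\tau(x)|\le C+C\int_Z|x-y|^{-3/4}\,d|\mu|(y),
\]
and the right side is integrable over $\partial G$. It follows that $\tilde\rho$ is $C^1$ up to the open set $O=\{\tilde\rho>0\}\cap\partial D$, and $\partial_n\tilde\rho\in L^1(O)$.

In a collar of $\partial D$, let $H\ge0$ be the harmonic function that equals $\tilde\rho$ on $\partial D$ and zero on the other boundary circles of the collar. Then $H\in H^1$ is continuous. By \eqref{eq:CR}, $\tilde\rho-H$ is $C^1$ up to $\partial D$. Let $\chi\ge0$ be smooth and vanish near the other circles, and put $\Phi_\varepsilon=\min((H-\varepsilon)^+/\varepsilon,1)$. Then
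\[
\int\Phi_\varepsilon\nabla H\cdot\nabla\chi\le\int\nabla H\cdot\nabla(\chi\Phi_\varepsilon)
=\int_O\chi\Phi_\varepsilon\,\partial_nH\le\int_O\chi|\partial_nH| .
\]
Letting $\varepsilon\to0$ shows that the distribution $\partial_nH$ on $\partial D$ is bounded above by an $L^1$ function. It is therefore a finite measure, and so is $\partial_n\tilde\rho$. By \eqref{eq:CR}, and since $\tilde g=0$ on $\partial D$, the tangential derivative of $\tilde\vartheta$ is a finite measure. By \eqref{eq:trace}, the angle of $\nu$ is locally $-\tilde\vartheta/2$ plus a constant.
\end{proof}

The eigenfunctions that do not occur in $U$ may be singular at the cusps. We need their precise behaviour. For $u\in X_k$ and a cusp $x_l$, let $K_l(u)=\partial_\eta\tilde u(0)$ in the local coordinate, and let $K=(K_l(u))_l$. Let $r(x)$ be the distance from $x$ to the nearest cusp. If there are no cusps, set $K=0$ and $r\equiv1$.

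\begin{lemma}\label{lem:eig}
For $u\in X_k$ with $\|u\|=1$ and $0<s<1$,
\begin{equation}\label{eq:eig}
|\nabla u|\le C(1+|K|r^{-1/2}),\qquad\int_{\Omega\cap\{r\ge s\}}|\nabla^2u|^2\le C(1+|K|^2/s).
\end{equation}
At the cusp $x_l$, we have $\partial_n\tilde u=-K_l+O(|\xi|)$.
\end{lemma}

\begin{proof}
We have $(2\partial u)\circ\varphi=2\psi\zeta^{-m}\partial\tilde u$, where $\psi$ is bounded and in $H^1$. For $m=0$, this function is bounded and in $H^1$ by Lemma \ref{lem:lip}. For $m=1$, we have $\tilde u\in C^{2,\alpha}$ and $\Delta\tilde u(0)=0$. Hence $2\partial\tilde u=-iK_l+\gamma\zeta+O(|\zeta|^{1+\alpha})$, and the remainder has gradient $O(|\zeta|^\alpha)$. So $(2\partial u)\circ\varphi+iK_l\psi/\zeta$ is bounded and in $H^1$. The estimates follow from $r\asymp|\zeta|^2$ and conformal invariance of the Dirichlet integral.
\end{proof}

\section{\emph{A priori} error estimates for the discrete optimization problem}

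\begin{theorem}\label{thm:rate}
For every $k\ge1$, $p\ge0$ and weights $a_j$ as in Section 2, there are $C,h_0>0$ such that
\[
c\Lambda h^2\le\Lambda_h-\Lambda\le Ch^2\qquad\text{for }0<h\le h_0 .
\]
The constant $c>0$ depends only on $\beta$.
\end{theorem}

The lower bound follows from Lemma \ref{lem:lower}, since $F(\Omega_\T)\ge\Lambda$ and $\lambda_j(\Omega_\T)\ge1$ by the Faber--Krahn inequality. For the upper bound we mesh a minimizer $\Omega$ of $J$. At a cusp, Lemma \ref{lem:eig} allows an error of order $h|K|^2$. We compensate for it by moving the tip of the cusp back by about $M$ elements. This gains a multiple of $Mh|K|^2$ in the eigenvalue and costs only $O(h^2)$ in area.

\subsection{Construction of the mesh}

We use Chew's theorem \cite{Chew}. Suppose that the edges of a polygonal region, possibly with holes, have lengths in $[h,\sqrt3h]$, and that no two vertices are closer than $h$. Then the region has a triangulation, with no new boundary vertices, whose edge lengths lie in $[h,2h]$ and whose angles are at least $\pi/6$.

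Fix an integer $M\ge16$. In this subsection and the next, $h\le h_0(M)$. The constants $c$ and $C$ are independent of $M$, while $C_M$ may depend on it.

\begin{lemma}\label{lem:mesh}
There is a polygonal set $\Omega_h\in\mathcal A_p$, triangulated with edge lengths in $[h,2h]$ and angles at least $\pi/6$, with the following properties.
\begin{enumerate}
\item[(i)] $\overline{\Omega_h}\subset\Omega\cup\bigcup_lB(x_l,2Mh)$, and $B(x_l,Mh)\subset\Omega_h$ for each cusp $x_l$.
\item[(ii)] All points of $\partial\Omega_h$ and of $\Omega\setminus\Omega_h$ lie within distance $h$ of $\partial\Omega$. The boundary nodes $y_i$ outside the discs $B(x_l,2Mh)$ satisfy $\sum_i\operatorname{dist}(y_i,\partial\Omega)^2\le Ch^2$.
\item[(iii)] The part of $\Omega\setminus\Omega_h$ outside these discs has area at most $Ch^2$. In particular, $|\Omega\,\triangle\,\Omega_h|\le C_Mh^2$.
\end{enumerate}
\end{lemma}

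\begin{proof}
Cut each $D$ along one parallel circle close to each boundary circle. Cut the resulting annuli along finitely many radial segments, including one at each zero of $\varphi'$. Choose the segments so that $\varphi$ is injective on each closed arc of $\partial D$ between consecutive segments. Then $\varphi$ is injective on each closed cell. The image cells are bounded by regular $C^1$ arcs that meet at angles $\pi/2$ or $\pi$; the right angles at a zero of $\varphi'$ are doubled. This decomposition does not depend on $h$.

Divide each arc into equal parts of length $3h/2+O(h^2)$. For a node $z_i$ on the boundary, let $\theta_i$ be the variation of the angle of $\nu$ over the two adjacent parts on each side. Move $z_i$ to
\[
y_i=z_i-d_i\nu(z_i),\qquad d_i=20h\theta_i+h^2 .
\]
By Theorem \ref{thm:reg}, $\max\theta_i\to0$ and $\sum\theta_i\le C$. Hence $\max d_i=o(h)$ and $\sum d_i\le Ch$.

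Consider the boundary arc from $z_{i-1}$ to $z_{i+2}$. Its distance from the tangent line at $z_i$ is at most $4h\min(\theta_i,\theta_{i+1})$. Both $y_i$ and $y_{i+1}$ lie farther than this from the line, on the inner side. So the segment $[y_i,y_{i+1}]$ lies in $G$, on the inner side of this arc. The area between the segment and the boundary is at most $Ch(d_i+d_{i+1})$.

At a cusp we change this rule. In the coordinates of \eqref{eq:cusp}, number the nodes of both boundary arcs starting from the tip. For $0\le i\le M$, put the $i$th nodes of both arcs at $(3ih/2,0)$. Put the next two nodes at $(3(M+1)h/2,\pm h/10)$, and treat the remaining nodes as before. The slopes of $\gamma_\pm$ are $o(1)$ on this scale. Hence the edges from node $M+1$ to node $M+2$ lie above $\gamma_+$ and below $\gamma_-$, respectively. The two cells at the cusp now share their first $M$ boundary edges.

No node has moved by more than $h/10+o(h)$. Joining consecutive nodes therefore turns each cell into a polygonal region that satisfies Chew's hypotheses. The regions have disjoint interiors: away from the cusps they lift under $\varphi^{-1}$ to small perturbations of the cells of $D$, and at the cusps this is clear from the construction. Their triangulations match along common edges. Let $\Omega_h$ be the interior of their union. It has one simple boundary polygon for each boundary circle, and these polygons are disjoint. So it has as many holes as $\Omega$. Properties (i)--(iii) follow from the bounds on $d_i$.
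\end{proof}

\subsection{Error in the optimal value}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $j\le k$ and $u\in X_j$ with $\|u\|=1$. Let $Iu$ be the finite element function on $\Omega_h$ that equals $u$ at interior nodes and zero at boundary nodes. We first show that
\begin{equation}\label{eq:interp}
\|\nabla(u-Iu)\|^2+|\B(u,Iu)|\le C\big(Mh^2+|K|^2h\log M\big).
\end{equation}
For Lipschitz $v$, Green's formula in $D$ gives $\B(u,v)=\int_{\partial D}\tilde v\,\partial_n\tilde u$, summed over the components.

Call a triangle \emph{exceptional} if it meets one of the discs $B(x_l,3Mh)$ and has distance at most $h$ from $\partial\Omega$. The other triangles lie in $\Omega\cap\{r\ge h\}$. On their union, the standard interpolation estimate and the correction at boundary nodes bound $\int|\nabla(u-Iu)|^2$ by
\[
Ch^2\int_{\Omega\cap\{r\ge h\}}|\nabla^2u|^2+C\sum_i|u(y_i)|^2\le C(h^2+|K|^2h).
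\]
Here we used \eqref{eq:eig} and Lemma \ref{lem:mesh}(ii). By Lemma \ref{lem:mesh}(iii), the same bound holds on the part of $\Omega\setminus\Omega_h$ outside the discs $B(x_l,3Mh)$.

For $0\le i\le4M$, the set $\{ih\le r<(i+1)h\}$ meets a bounded number of exceptional triangles, by \eqref{eq:cusp}. Put $b_i=h+|K|\sqrt{h/(i+1)}$. Integrating \eqref{eq:eig} from the boundary shows that $|Iu|\le Cb_i$ on these triangles. On them, and on the corresponding part of $\Omega\setminus\Omega_h$,
\[
\int(|\nabla u|^2+|\nabla Iu|^2)\le Cb_i^2 .
\]
The integral of $|\partial_\nu u|$ over the corresponding part of $\partial\Omega$, counted with multiplicity, is at most $Cb_i$. Only exceptional triangles meet $\partial\Omega$. Since $\sum_{i\le4M}b_i^2\le C(Mh^2+|K|^2h\log M)$, we obtain \eqref{eq:interp}.

Next let $\chi_l$ be the nodal interpolant of $(1-2|x-x_l|/(Mh))^+$. It is supported in $B(x_l,Mh)\subset\Omega_h$. It satisfies $0\le\chi_l\le1$ and $\|\nabla\chi_l\|\le C$, and $\chi_l\ge1/2$ on $B(x_l,Mh/8)$. Since $r\asymp\xi^2$ on the boundary, Lemma \ref{lem:eig} gives
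\[
K_l\,\B(u,\chi_l)\le-cK_l^2\sqrt{Mh}+C|K_l|Mh .
\]
Define a finite element function, depending linearly on $u$, by
\[
v=Iu+\varepsilon\sqrt{Mh}\sum_lK_l(u)\chi_l .
\]
Lemma \ref{lem:test} and \eqref{eq:interp} give
\[
Q_j(v)\le CMh^2+|K|^2h\big(C\log M+C\varepsilon^2M-c\varepsilon M\big)+C\varepsilon|K|(Mh)^{3/2}.
\]
The last term is at most $\frac c4\varepsilon Mh|K|^2+C\varepsilon M^2h^2$. Choose $\varepsilon$ so small that $C\varepsilon\le c/4$, and then $M$ so large that $C\log M\le c\varepsilon M/4$. The terms containing $|K|^2$ then have a nonpositive sum, and $Q_j(v)\le C_Mh^2$. Also $\|v\|\to1$ uniformly. By the min-max principle, the discrete eigenvalues on $\Omega_h$ satisfy
\[
\lambda_{j,h}\le\lambda_j(\Omega)+C_Mh^2,\qquad j\le k .
\]

Finally, carry out the construction with $\frac25|\Omega|^{1/2}h$ in place of $h$, and dilate the polygon to unit area. For small $h$ the resulting mesh $\T$ has edge lengths in $[h/3,h]$, so it belongs to $\mathfrak T_h$. Since $|\Omega|F(\Omega)=\Lambda$,
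\[
F_h(\T)\le(|\Omega|+C_Mh^2)(F(\Omega)+C_Mh^2)\le\Lambda+C_Mh^2 .\qedhere
\]
\end{proof}

\subsection{Accuracy on computed shapes}

Theorem \ref{thm:rate} gives estimates on every nearly optimal polygon, with constants that do not depend on its corners.

\begin{corollary}\label{cor}
Let $h\le h_0$, and let $\T\in\mathfrak T_h$ satisfy $F_h(\T)\le\Lambda_h+h^2$. Write $\lambda_j=\lambda_j(\Omega_\T)$. Then
\[
0\le F(\Omega_\T)-\Lambda\le Ch^2,\qquad ch^2\le\lambda_{j,h}-\lambda_j\le Ch^2\quad\text{whenever }a_j>0 .
\]
Let $a_j>0$, $0<\gamma\le1$ and $h\le c\sqrt\gamma$. There are $L^2$-normalized functions $u$ and $u_h$, in the spans of the exact eigenfunctions with eigenvalues in $[\lambda_j,\lambda_j+\gamma]$ and of the discrete eigenfunctions with eigenvalues in $[\lambda_{j,h}-\gamma,\lambda_{j,h}]$ respectively, such that
\[
\|u-u_h\|_{H^1}\le\frac{Ch}{\sqrt\gamma},\qquad
|\lambda_j'(u;\V)-\lambda_{j,h}'(u_h;\V)|\le\frac{Ch}{\sqrt\gamma}\|\mathrm D\V\|_{L^\infty}
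\]
for all Lipschitz $\V$. Here $\lambda_j'$ and $\lambda'_{j,h}$ denote \eqref{eq:vol} with $\lambda=\lambda_j$ and $\lambda=\lambda_{j,h}$.
\end{corollary}

\begin{proof}
The first assertions follow from $\Lambda\le F(\Omega_\T)\le F_h(\T)\le\Lambda+Ch^2$ and Lemma \ref{lem:lower}.

Choose a unit vector $w$ in the span of the first $j$ discrete eigenfunctions that is orthogonal to $u_1,\dots,u_{j-1}$. Let $\alpha_i$ and $\alpha_{i,h}$ be its coefficients in the exact and discrete eigenbases. Computing $\|\nabla w\|^2$ in both bases gives
\[
\sum_{i\ge j}\alpha_i^2(\lambda_i-\lambda_j)+\sum_{i\le j}\alpha_{i,h}^2(\lambda_{j,h}-\lambda_{i,h})=\lambda_{j,h}-\lambda_j\le Ch^2 .
\]
So $w$ is within $Ch/\sqrt\gamma$, in $H^1$, of its projection on each of the two spans. Normalize these projections to obtain $u$ and $u_h$. The last estimate follows from \eqref{eq:vol}.
\end{proof}

\begin{remark}
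If $\lambda_j$ and $\lambda_{j,h}$ are simple and separated from their neighbours by more than $\gamma$, then $u$ and $u_h$ are the $j$th eigenfunctions. Corollary \ref{cor} is then an error estimate for the volume shape gradient of \cite{ZH}, with no regularity assumption on the polygon.
\end{remark}

\section{Conclusions}

For planar Dirichlet eigenvalue optimization with at most $p$ holes, optimality itself supplies the regularity needed by linear finite elements, and the optimal value is approximated with exact order $h^2$. The bound on the number of holes is essential to the proof, through \eqref{eq:H2}. The results apply to the problem without topological constraint whenever that problem has an open minimizer with finitely many holes; we do not prove that it always does. We also do not decide whether cusps or self-contacts actually occur. The error estimates concern optimal values and nearly optimal meshes, and give neither a rate for the distance between shapes nor the convergence of a particular descent algorithm.

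\appendix
\section{Existence of a minimizer}

We show that $J$ attains its infimum among formal disjoint unions. By Lemma \ref{lem:lip}, such a minimizer has bounded components, so it can be placed in the plane.

Let $\Omega_n\in\mathcal A_p$ be a minimizing sequence, and let $\mathbf u_n$ be the vector of its first $k$ eigenfunctions. Along a subsequence, the areas and the first $k$ eigenvalues converge, and $\mathbf u_n$ is bounded in $H^1(\R^2)$. We use the profile decomposition in $H^1$ \cite[Proposition 3.1]{HK}. After passing to a further subsequence, there are points $x_n^i$ with $|x_n^i-x_n^l|\to\infty$ for $i\ne l$, and weak limits $\mathbf u^i$ of $\mathbf u_n(\cdot+x_n^i)$, such that
\[
\lim_{I\to\infty}\limsup_{n\to\infty}\Big\|\mathbf u_n-\sum_{i\le I}\mathbf u^i(\cdot-x_n^i)\Big\|_{L^4}=0 .
\]
Take the product with $\mathbf u_n$, which is bounded in $L^{4/3}$ because the areas are bounded. This gives $\sum_i\int\mathbf u^i\otimes\mathbf u^i=\mathrm{Id}$. Lower semicontinuity on disjoint discs gives, for $z\in\R^k$,
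\[
\sum_i\|\nabla(z\cdot\mathbf u^i)\|^2\le\sum_jz_j^2\lim_n\lambda_j(\Omega_n).
\]

We may assume that, for each $i$, the complements of $\Omega_n-x_n^i$ in the Riemann sphere converge in the Hausdorff sense. The limit is the complement of an open set $O_i$ and has at most $p+1$ components. Each compact subset of $O_i$ lies in $\Omega_n-x_n^i$ for large $n$, so $\sum|O_i|\le\lim|\Omega_n|$. The holes of $O_i$ have disjoint bounded neighbourhoods with boundaries in $O_i$. For large $n$, each of these contains a hole of $\Omega_n-x_n^i$. Hence the sets $O_i$ have at most $p$ holes in total.

\v Sver\'ak's theorem \cite{Sverak} states that, for open subsets of a fixed disc whose complements have a bounded number of components, Hausdorff convergence of the complements implies Mosco convergence of the spaces $H^1_0$. Applied after a cutoff, it gives $\mathbf u^i\in H^1_0(O_i)^k$. By the min-max principle, the formal disjoint union of the $O_i$ has $j$th eigenvalue at most $\lim_n\lambda_j(\Omega_n)$ for $j\le k$. Keeping only the components that carry its first $k$ eigenfunctions, each chosen to be supported in one component, we obtain a minimizer.

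\end{document}
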